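# Attainable Accuracy of Recursive Quadratic Programming with an Exact Augmented Lagrangian and Noisy Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucidi's recursive quadratic programming algorithm updates the multipliers by differencing gradients with a step $t$. We determine its worst-case accuracy when function values are exact, the objective gradient has arbitrary errors of small size $\varepsilon$, and the constraint Jacobian has errors of size $\varepsilon_J\le\varepsilon$. We assume $C^2$ data, bounded iterates, a Jacobian of full rank, and bounded Hessian approximations that are uniformly positive definite on its null space. If the difference quotient and the line search share an evaluation whenever their steps are set equal, the attainable residual has exact order $\varepsilon+\varepsilon\varepsilon_J/t$, although the quotient is in error by $\varepsilon/t$. We then give a variant that never evaluates the objective and also tolerates errors $\varepsilon$ in the constraint values. Without knowing $\varepsilon$, it finds a residual $O(N^{-1/2}+\varepsilon)$ in $N$ evaluations, and it accepts superlinear steps down to the noise level.

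**Key Words.** Recursive quadratic programming, exact augmented Lagrangians, noisy derivatives, finite differences, attainable accuracy.

## 1. Introduction

A differentiable exact merit function allows a recursive quadratic programming (RQP) method to converge from remote starting points and still take unit steps near a solution. Lucidi's algorithm (Ref. 1) is of this kind. It follows the scheme of Powell and Yuan (Ref. 2), but searches on the exact augmented Lagrangian of Di Pillo and Grippo (Ref. 3). Its multiplier step contains a difference quotient of gradients along the search direction, and the initial step $t$ of this quotient is left to the user.

With exact data, the convergence theorems of Ref. 1 do not depend on $t$. With inexact derivatives, there are three reasons to expect trouble. The quotient divides the errors by $t$, the result is passed to a penalty parameter that never decreases, and the merit function itself contains derivatives. We ask how much accuracy is really lost, and how $t$ should be chosen. The stochastic version of the algorithm in Ref. 4 does not meet this question, because it replaces the quotient by second derivatives.

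RQP methods with bounded errors in both objective and constraints are analyzed in Refs. 5–8 by means of nondifferentiable penalty functions. The usual device is to relax the acceptance test by a known bound $\varepsilon$ on the errors in the function values. This gives a bound of order $\sqrt\varepsilon$ on the gradient of the Lagrangian, and we show in Section 6 that a relaxed Armijo test can do no better. For exact constraints, Ref. 9 gives a bound that is linear in the gradient error but retains the square root of the error in the objective. The first-order method of Ref. 10 avoids objective values, again for exact constraints. We know of no line search RQP method with a guarantee that is linear in all the errors.

Under the hypotheses of Ref. 1, restated below as Assumption H1, and for small errors, we obtain two results.

First, for Lucidi's algorithm with exact function values, there are two thresholds. Down to a residual of order $\varepsilon/t$, the algorithm behaves as it does with exact data. Below this level, the stepsizes can fall to order $t$, but progress continues down to order $\varepsilon+\varepsilon\varepsilon_J/t$, where $\varepsilon_J\le\varepsilon$ bounds the Jacobian error. Both thresholds are sharp. The second rests on a cancellation, which occurs when one evaluation serves both the quotient and the line search. Thus, no accuracy is lost if $t\ge\varepsilon_J$, and the bounds are best for $t=1$.

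Second, a variant of the algorithm attains a residual $O(\varepsilon)$ when the constraint values are inexact too. It needs no objective values, noise level, or Lipschitz constants, and it retains unit steps near a solution. It uses the trapezoidal rule in the line search, an idea of Hager and Zhang for unconstrained problems (Ref. 11), and a safeguard of the type found in Refs. 10 and 12.

Section 2 describes the error model, and Section 3 states the two algorithms. Their global and local behavior is studied in Sections 4 and 5. Section 6 contains the lower bounds.

## 2. Problem Formulation and Preliminaries

We consider the problem

$$\text{(P)}\qquad \text{minimize } f(x),\quad \text{s.t. } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. A prime denotes transposition, and $\nabla h$ is an $n\times m$ matrix. The Lagrangian, the Kuhn–Tucker (K–T) residual, and the exact augmented Lagrangian are

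$$L(x,\lambda)=f(x)+\lambda'h(x),\qquad R(x,\lambda)=\|\nabla_xL(x,\lambda)\|+\|h(x)\|,$$

$$S(x,\lambda;c)=L(x,\lambda)+(c/2)\|h(x)\|^2+(\eta/2)\|\nabla h(x)'\nabla_xL(x,\lambda)\|^2.$$

An *evaluation* at $x$ returns $\tilde h,g,A$ such that

$$\|\tilde h-h(x)\|\le\varepsilon,\qquad \|g-\nabla f(x)\|\le\varepsilon,\qquad \|A-\nabla h(x)\|\le\varepsilon_J\le\varepsilon.$$

Nothing else is assumed about the errors. They may be biased, discontinuous, and dependent on the past.

We write $h_k,g_k,A_k$ for the *computed* values at the iterate $x_k$, and we set

$$\ell_k=g_k+A_k\lambda_k,\qquad r_k=A_k'\ell_k,\qquad M_k=A_k'A_k.$$

The subscript $+$ denotes the same quantities at a trial pair $(x_+,\lambda_+)$. Given a symmetric matrix $B_k$, the direction $d_k$ solves

$$\min_d\ (1/2)d'B_kd+g_k'd,\quad\text{s.t. } A_k'd+h_k=0.\tag{1}$$

Progress is measured by the computable number

$$e_k=(\|d_k\|^2+\|r_k\|^2)^{1/2}.$$

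We also put $\bar e_k=\min(1,e_k)$ and $E_k=\max(1,e_k)$, so that $e_k=\bar e_kE_k$.

## 3. Algorithms

The first algorithm is that of Ref. 1, with the same initial difference step $t$ at every iteration. For this algorithm, the values of $f$ and $h$ are assumed to be exact.

**Algorithm 3.1.**

*Data.* $x_1$, $\lambda_1$, $c_0>0$, $\eta>0$, $t\in(0,1]$, $0<\delta_1\le\delta_2<1$, $\mu\in(0,1/2)$, $\gamma\in(0,1)$, $\rho_1\ge1$, $\rho_2\in(0,1]$.

*Step 0.* Evaluate at $x_1$. Set $k=1$ and $c=c_0$.

*Step 1.* Choose $B_k$ and solve (1). If $d_k=0$, replace $\lambda_k$ by $\lambda_k-M_k^{-1}r_k$, which makes $e_k=0$, and stop. Otherwise, set $\alpha=1$ and $\hat t=t$.

*Step 2.* Evaluate at $x_k+\hat td_k$, obtaining $\hat g,\hat A$, and set

$$y=[\hat A'(\hat g+\hat A\lambda_k)-r_k]/\hat t,\qquad \Delta\lambda=-M_k^{-1}(r_k+y).\tag{2}$$

*Step 3.* Compute

$$Q=\max\Big\{-2d_k'B_kd_k,\ \frac{\gamma d_k'B_kd_k+2(\ell_k'd_k+h_k'\Delta\lambda)}{2-\gamma}\Big\}-\eta\|r_k\|^2.$$

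If $c\|h_k\|^2<Q$, raise $c$ to $\max(\rho_1c,\,Q/\|h_k\|^2)$. Set

$$DS=\ell_k'd_k+h_k'\Delta\lambda-c\|h_k\|^2-\eta\|r_k\|^2.$$

*Step 4.* Set $x_+=x_k+\alpha d_k$ and $\lambda_+=\lambda_k+\alpha\Delta\lambda$. Evaluate at $x_+$, and compute

$$\Delta L=L(x_+,\lambda_k)-L(x_k,\lambda_k),\tag{3}$$

$$\Delta S=\Delta L+\alpha\Delta\lambda'h_++\frac c2(\|h_+\|^2-\|h_k\|^2)+\frac\eta2(\|r_+\|^2-\|r_k\|^2).\tag{4}$$

Go to Step 6 if

$$\Delta S\le\mu\alpha DS.\tag{5}$$

*Step 5.* Replace $\alpha$ by a number in $[\delta_1\alpha,\delta_2\alpha]$. If $\alpha<\rho_2\hat t$, reset $\hat t=\alpha$ and go to Step 2. Otherwise, go to Step 4.

*Step 6.* Set $\alpha_k=\alpha$ and $(x_{k+1},\lambda_{k+1})=(x_+,\lambda_+)$, keeping the evaluation made at $x_+$. Increase $k$ by one and go to Step 1.

The work done for one value of $\alpha$ is called a *trial*. If Step 2 is entered with $\hat t=\alpha$, then Steps 2 and 4 refer to the same point. In this case, a single evaluation is made, and the trial is called *shared*.

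Except in $\Delta L$, every error in (4) is multiplied by a residual or by a step. The second algorithm gives $\Delta L$ the same property.

**Algorithm 3.2.** Choose $\sigma_1,\sigma_2>0$, set $T_1=1$, and modify Algorithm 3.1 as follows.

(a) The first trial has $\alpha=\min\{1,\sigma_1/(T_k\|d_k\|)\}$. Every trial begins at Step 2 with $\hat t=\alpha$.

(b) Formula (3) is replaced by

$$\Delta L=(\alpha/2)(\ell_k+g_++A_+\lambda_k)'d_k.\tag{6}$$

(c) A trial is accepted if (5) holds or if $\alpha\le\sigma_2/T_k$.

(d) Step 6 also sets $T_{k+1}=T_k+\alpha_k\bar e_k^2$.

Algorithm 3.2 allows errors in $h$ and never evaluates $f$. It makes one evaluation per trial, and its line searches always terminate. In statements that cover both algorithms, we put $t=\rho_2=1$ for Algorithm 3.2. Then, every trial satisfies

$$\min(\alpha,t)\le\hat t\le\alpha/\rho_2.\tag{7}$$

## 4. Global Convergence

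The following assumption holds throughout Sections 4 and 5.

**Assumption H1.**

(i) The iterates $x_k$ belong to a compact set $X$, and $\|B_k\|\le\bar\beta$.

(ii) The matrix $\nabla h(x)$ has rank $m$ on $X$. Moreover, $\varepsilon\le1$, and $\varepsilon$ is at most half the least singular value of $\nabla h$ on $X$.

(iii) There is $\beta>0$ such that $d'B_kd\ge\beta\|d\|^2$ whenever $A_k'd=0$.

A *constant* is a positive number that depends only on $f,h,X,\beta,\bar\beta$ and the data of the algorithm other than $t$. In particular, it is independent of $t$, $\varepsilon$, $\varepsilon_J$, and the errors. The letters $C$ and $\kappa$ denote constants that may change from line to line. We omit the index $k$ when a single iteration is considered.

The first two propositions are quantitative forms of estimates used in Refs. 1 and 2.

**Proposition 4.1.** Whatever the value of $\lambda_k$, we have

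$$\|h\|+\|d\|\le C\bar e,\qquad \kappa E\le1+\|\lambda\|\le CE,\qquad \|\ell\|\le Ce,\tag{8}$$

$$d'Bd\ge\kappa\|d\|^2-C\|h\|^2,\qquad |\ell'd+d'Bd|\le C\|h\|e,\tag{9}$$

$$R(x,\lambda)\le C(e+\varepsilon).\tag{10}$$

**Proof.** The quantities $h,g,A,M^{-1}$ are bounded. Write $d=d^1+d^2$, with $d^1=-AM^{-1}h$ and $A'd^2=0$. Assumption H1(iii) gives the first inequality in (9). Since $(d^2)'(Bd+g)=0$, it also gives $\|d\|\le C$. Together with $h=-A'd$ and $r=A'g+M\lambda$, this proves the first two assertions in (8).

Let $\tilde\lambda$ be the multiplier of (1). Then,

$$\ell=-Bd+A(\lambda-\tilde\lambda),\qquad \lambda-\tilde\lambda=M^{-1}(r+A'Bd).$$

Hence, $\|\lambda-\tilde\lambda\|\le Ce$, and the remaining assertions in (8) and (9) follow. Finally, $R\le\|\ell\|+\|h\|+CE\varepsilon$, which gives (10). □

**Proposition 4.2.** Step 3 is well defined, and there is a constant $\tilde\gamma$ such that

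$$DS\le-\tilde\gamma(e^2+c\|h\|^2).\tag{11}$$

Whenever $c$ is raised, its new value satisfies

$$c\|h\|\le C(e+\|\Delta\lambda\|),\qquad \sqrt c\le C(1+\|\Delta\lambda\|/e).\tag{12}$$

**Proof.** By (8) and (9),

$$Q\le-\kappa e^2+C\|h\|(e+\|\Delta\lambda\|).$$

A raise requires $Q>0$, and therefore $h\ne0$. The new value satisfies $c\|h\|^2\le\rho_1Q$, so that

$$c\|h\|^2+e^2\le C\|h\|(e+\|\Delta\lambda\|).$$

The left side is at least $c\|h\|^2$ and at least $2\sqrt c\,\|h\|e$. This proves (12).

The condition $c\|h\|^2\ge Q$ is equivalent to

$$-DS\ge(\gamma/2)(d'Bd+c\|h\|^2+\eta\|r\|^2)\ge(\gamma/4)(c\|h\|^2+\eta\|r\|^2).$$

Now, (11) follows from (9) and $c\ge c_0$. □

By (8), all evaluations are made in a fixed ball. Let $G(x,\lambda)=\nabla_x[\nabla h(x)'\nabla_xL(x,\lambda)]$. Choose a nondecreasing function $\omega$, with $\omega(s)\ge s$ and $\omega(0+)=0$, such that $G(\cdot,\lambda)$ and $\nabla_x^2L(\cdot,\lambda)$ vary by at most $(1+\|\lambda\|)\omega(s)$ over distances $s/\rho_2$ in this ball.

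For each trial, define

$$s=\alpha\|d\|,\qquad z=\alpha\bar e,\qquad \zeta=\frac{\varepsilon}{\bar e\min(\alpha,t)},$$

$$p=\alpha\Delta\lambda,\qquad u=h_+-(1-\alpha)h,\qquad v=r_+-(1-\alpha)r.$$

Note that $s\le Cz$ and $Ez=\alpha e$. The number $\zeta$ measures the error in the difference quotient relative to the residual.

**Proposition 4.3.** Every trial satisfies

$$\|\Delta\lambda\|\le Ce(1+\zeta),\tag{13}$$

$$\|v\|\le C(s+\varepsilon_J)\|p\|+C\alpha e(\omega(s)+\zeta),\tag{14}$$

and the last term of (14) is absent if the trial is shared. Moreover, there is a constant $\theta_0$ such that a trial with $\alpha\le\theta_0$ can violate (5) only if

$$\alpha e^2\le C\big[Es(s+\varepsilon)+\|p\|\,\|h_+-h\|+(c\|u\|^2+\|v\|^2)/\alpha\big].\tag{15}$$

**Proof.** The map $x\mapsto\nabla h(x)'\nabla_xL(x,\lambda)$ has Lipschitz constant $CE$, and its computed values are in error by at most $CE\varepsilon$. Hence, $\|y\|\le CE(\|d\|+\varepsilon/\hat t)$, and (7) gives (13).

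By (2), we have $Mp=-\alpha(r+y)$. Therefore,

$$v=(M_+-M)p+w,\qquad w=A_+'(g_++A_+\lambda)-r-\alpha y,$$

where $\|M_+-M\|\le C(s+\varepsilon_J)$. In a shared trial, $w=0$, whatever the errors are. In general, $w$ differs by at most $CE\varepsilon(1+\alpha/\hat t)\le C\alpha e\zeta$ from

$$\alpha\int_0^1[G(x+\xi\alpha d,\lambda)-G(x+\xi\hat td,\lambda)]'d\;d\xi.$$

By (7), this vector has norm at most $CEs\,\omega(s)$. This proves (14).

Next, (4) gives

$$\begin{aligned}\Delta S-\alpha DS={}&(\Delta L-\alpha\ell'd)+p'(h_+-h)\\&+(c/2)[\|h_+\|^2-(1-2\alpha)\|h\|^2]\\&+(\eta/2)[\|r_+\|^2-(1-2\alpha)\|r\|^2].\end{aligned}$$

For both (3) and (6), we have

$$|\Delta L-\alpha\ell'd|\le CEs(s+\varepsilon).\tag{16}$$

If $\alpha\le\theta_0\le1$, the first square bracket equals

$$\alpha^2\|h\|^2+2(1-\alpha)h'u+\|u\|^2\le2\theta_0\alpha\|h\|^2+2\|u\|^2/(\theta_0\alpha).$$

The second is bounded in the same way, with $r,v$ in place of $h,u$. If (5) fails, then (11) gives

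$$\Delta S-\alpha DS>(\tilde\gamma/2)\alpha(e^2+c\|h\|^2).$$

Taking $\theta_0\max(1,\eta)\le\tilde\gamma/4$, we obtain (15). □

**Proposition 4.4.** There are constants $\alpha_0,\zeta_0\le1$ with the following property. If a trial and all earlier trials have $\zeta\le\zeta_0$, then

$$c\le C,\qquad \|p\|\le C\alpha e,\qquad \|u\|+\|v\|\le C\alpha e(\omega(s)+\zeta).\tag{17}$$

If, in addition, $\alpha\le\alpha_0$, then (5) holds.

**Proof.** Suppose that $\zeta\le1$ in these trials. The first two bounds follow from (12) and (13). The third follows from (14), from $\|u\|\le C(s^2+\varepsilon)$, and from $\varepsilon\le\zeta z$. In particular, $\|h_+-h\|\le C\alpha e$. Thus, (15) implies

$$1\le C[\alpha+(\omega(s)+\zeta)^2].$$

Since $s\le C\alpha$, this is false when $\alpha$ and $\zeta$ are small enough. □

We can now establish the two thresholds for Lucidi's algorithm. In part (b), the ratio $\zeta$ may be arbitrarily large.

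**Theorem 4.1.** There is a constant $K$ for which the following holds. Suppose that Algorithm 3.1, with exact values of $f$ and $h$, starts $N$ line searches.

(a) If $\bar e_k\ge K\varepsilon/t$ for $k\le N$, then each of them ends after at most $C$ trials. In these iterations, $c$ and $\|\lambda_k\|$ are at most $C$, and $\sum_{k\le N}e_k^2\le C$.

(b) If $\bar e_k\ge\tau>0$ for $k\le N$, where

$$\tau\ge K(\varepsilon+\varepsilon\varepsilon_J/t),$$

then each of them terminates, and

$$N\le C(1+\varepsilon/t)^2/(t\tau^2).\tag{18}$$

In particular, for every such $\tau\le1$, the algorithm reaches a pair with $R(x_k,\lambda_k)\le C\tau$.

**Proof.** Consider the computed merit value

$$\tilde S=f(x_k)+\lambda_k'h_k+(c/2)\|h_k\|^2+(\eta/2)\|r_k\|^2.$$

By (8), $\tilde S\ge\kappa\|r_k\|^2-C$. An accepted step changes $\tilde S$ by exactly $\Delta S$. A raise from $c^-$ to $c$ adds $(c-c^-)\|h_k\|^2/2$. If $J$ is the sum of these additions, then (5) and (11) give, over the completed iterations,

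$$\sum_k\alpha_ke_k^2+\max_k\|r_k\|^2\le C(1+J).\tag{19}$$

(a) Take $K\ge1/(\delta_1\alpha_0\zeta_0)$. A trial with $\alpha\ge\delta_1\alpha_0$ then has $\zeta\le\zeta_0$. By Proposition 4.4 and induction, every trial has $\alpha\ge\delta_1\alpha_0$. Hence, $c\le C$ and $J\le C$, and the assertions follow from (8) and (19).

(b) Let $\kappa_0,q\in(0,1]$ be small constants, and take $K\ge1/(q\kappa_0)$. The constants that determine how small they must be will not depend on them. Put $z_*=\kappa_0t\tau$. Then,

$$\varepsilon\le\varepsilon/\bar e\le q,\qquad \varepsilon\varepsilon_J/z_*\le q.\tag{20}$$

The remainder of the proof has two parts.

(i) We show by induction that every trial has $z\ge z_*$. Suppose that this holds for all trials before the current one. They have $\zeta\le\varepsilon/z_*$, so (12) and (13) give

$$\sqrt c\le C(1+\varepsilon/z_*)\tag{21}$$

in all of them.

Consider one of these trials in which $\hat t$ was reset. It is shared, and it has $\alpha<t$. Since the values of $h$ are exact, Proposition 4.3 and Taylor's formula give

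$$\|p\|\le CE(z+\varepsilon),\qquad \|v\|\le CE(z+\varepsilon_J)(z+\varepsilon),$$

$$\|h_+-h\|\le Cz,\qquad \|u\|\le Cz(z+\varepsilon_J).$$

Suppose that this trial was rejected and that $\alpha\le\theta_0$. Dividing (15) by $\alpha e^2=E^2z^2/\alpha$, we get

$$1\le C\big[\alpha+\varepsilon/\bar e+c(z+\varepsilon_J)^2+(z+2\varepsilon+\varepsilon\varepsilon_J/z)^2\big].$$

By (20), (21), and $z\le\alpha$, the right side is at most $C(\alpha+cz^2+q)$. Hence, for small $q$, every rejected reset trial satisfies $\alpha+\sqrt c\,z\ge\kappa_1$, with a constant $\kappa_1\le\theta_0$.

Now consider the current trial, and let $c^-$ be the penalty parameter on entry to it. If no earlier trial of the same line search was a reset, Step 5 gives $\alpha\ge\delta_1\rho_2t$. Otherwise, $\alpha$ is at least $\delta_1\rho_2$ times the stepsize of the last such trial. In both cases,

$$\alpha/t+\sqrt{c^-}\,z\ge\delta_1\rho_2\kappa_1.\tag{22}$$

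If $z<z_*$, then (21) bounds the left side by $\kappa_0+C(z_*+\varepsilon)\le C(\kappa_0+q)$. This contradicts (22) for small $\kappa_0$ and $q$, and the induction is complete. Thus, every line search terminates, and

$$\alpha_ke_k^2\ge\kappa_0t\tau^2.\tag{23}$$

(ii) It remains to bound $J$. Suppose that $c$ is raised in a trial with $\alpha<t$. Then $\zeta=\varepsilon/z$, and (12) and (13) give

$$\sqrt c\,z\le C(z+\varepsilon)\le C(\alpha+q).$$

For small $q$, (22) now forces $\alpha\ge\kappa t$. Therefore, every raise occurs in a trial with $\bar e\zeta\le C\varepsilon/t$.

Put $\Gamma=1+\varepsilon/t$. By (12) and (13), a raise with $e\ge1$ gives $c\le C\Gamma^2$, while a raise with $e<1$ gives $\|h\|\le C\Gamma/c$. Since $c$ never decreases,

$$J\le C\Gamma^2+C\Gamma^2\int_{c_0}^\infty c^{-2}\,dc\le C\Gamma^2.$$

Together with (19) and (23), this proves (18). The last assertion follows from (10). □

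We turn to Algorithm 3.2. The error formula of the trapezoidal rule gives

$$|L(x_+,\lambda)-L(x,\lambda)-(\alpha/2)(\ell+g_++A_+\lambda)'d|\le CEs(s\,\omega(s)+\varepsilon).\tag{24}$$

**Theorem 4.2.** There is a constant $K$ for which the following holds. Suppose that Algorithm 3.2 performs $N$ line searches and that $\bar e_k\ge K\varepsilon$ for $k\le N$. Then each of them has at most $C$ trials. In these iterations, $c$, $T_k$, and $\|\lambda_k\|$ are at most $C$, and

$$\sum_{k\le N}e_k^2\le C.$$

Consequently, in any run, the iterate with the smallest $e_k$ among those available after $N$ evaluations satisfies

$$R(x_k,\lambda_k)\le C(N^{-1/2}+\varepsilon).\tag{25}$$

**Proof.** (i) Suppose first that all trials of the first $j$ iterations have $\zeta\le\zeta_1$, where the constant $\zeta_1\le\zeta_0$ is chosen below. We use the true merit function. By Assumption H1(ii) and (8), there is a constant $C_0$ such that

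$$V:=S(x_k,\lambda_k;c)+C_0\ge\kappa E_k^2.$$

By (17), the raises of $c$ add at most $C$ to $V$ in total.

In an accepted trial, (17) gives $\|h_+\|+\|r_+\|\le Ce$ and $1+\|\lambda_+\|\le CE$. Also, $E\varepsilon=\zeta\alpha e$. The last three terms of (4) therefore differ from their true values by at most $CE\varepsilon e=C\zeta\alpha e^2$. Using (24), and then (16) and (17), we obtain

$$|S(x_+,\lambda_+;c)-S(x,\lambda;c)-\Delta S|\le C\alpha e^2(\omega(s)+\zeta),\tag{26}$$

$$\Delta S\le C\alpha e^2.\tag{27}$$

Recall that $s\le\sigma_1/T_k$. Choose $\zeta_1$ small and $T_*$ large, so that $\sigma_2/T_*\le\alpha_0$ and the right side of (26) is at most $(\mu\tilde\gamma/2)\alpha e^2$ whenever $T_k\ge T_*$.

If $T_k\ge T_*$, the accepted trial satisfies (5), because Proposition 4.4 covers the case $\alpha\le\sigma_2/T_k$. Hence, the step lowers $V$ by at least $(\mu\tilde\gamma/2)\alpha_ke_k^2$.

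If $T_k<T_*$, then (26) and (27) show that the step increases $V$ by at most $C\alpha_ke_k^2\le C\alpha_k\bar e_k^2V$. The sum of $\alpha_k\bar e_k^2$ over these iterations is at most $T_*$, so together they multiply $V$ by at most $\exp(CT_*)$.

It follows that $V$, $E_k$, and the total increase of $V$ are bounded by constants. Thus,

$$\sum_{k\le j}\alpha_ke_k^2\le C,\qquad T_{j+1}\le C,\tag{28}$$

with $C$ independent of $j$.

(ii) By (8) and (28), the first trial of iteration $j+1$ has $\alpha\ge\alpha_*$, for a constant $\alpha_*\le\delta_1\alpha_0$. Take $K\ge1/(\alpha_*\zeta_1)$. If $\bar e_{j+1}\ge K\varepsilon$, then Proposition 4.4 shows, trial by trial, that $\alpha\ge\alpha_*$ and $\zeta\le\zeta_1$ throughout that iteration. Induction from $j=0$ proves the first assertions.

After $N$ evaluations, either the algorithm has stopped, or some iterate has $\bar e_k<K\varepsilon$, or there are at least $\kappa N$ iterates with $\sum e_k^2\le C$. Since $e_1\le C$, each case gives $\min e_k\le C(N^{-1/2}+\varepsilon)$. Now, (10) yields (25). □

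Since $\varepsilon$ is unknown, the algorithm may continue to run after reaching the noise level. The next theorem describes the points $x_k$ in this situation. Its proof uses a level-crossing argument familiar from perturbed gradient methods (see Ref. 13). Let

$$\Lambda(x)=-[\nabla h(x)'\nabla h(x)]^{-1}\nabla h(x)'\nabla f(x),\qquad \chi(x)=R(x,\Lambda(x)).$$

**Theorem 4.3.** If Algorithm 3.2 does not stop, then

$$\liminf_{k\to\infty}\chi(x_k)\le C\varepsilon.$$

Suppose, in addition, that the set $Z$ of K–T points in $X$ is nonempty, and that the Jacobian of $(\nabla_xL,h)$ is nonsingular at each corresponding K–T pair. Then,

$$\limsup_{k\to\infty}\operatorname{dist}(x_k,Z)\le C\varepsilon.$$

**Proof.** Apply Proposition 4.1 with $\Lambda(x_k)$ in place of $\lambda_k$. The corresponding $r$ has norm at most $C\varepsilon$. Hence,

$$\chi(x_k)\le C(\|d_k\|+\varepsilon).\tag{29}$$

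Under the additional hypothesis, the inverse function theorem and compactness show that $Z$ is finite and that $\operatorname{dist}(x,Z)\le C\chi(x)$ on $X$.

If $\{T_k\}$ is bounded, rules (a) and (c) keep $\alpha_k$ away from zero. Then $e_k\to0$, and both assertions follow from (29). By Theorem 4.2, this covers $\varepsilon=0$. We may thus suppose that $\varepsilon>0$ and $T_k\to\infty$. Then $\sum\alpha_k=\infty$, while $s_k=\|x_{k+1}-x_k\|\to0$.

Let $F(x)=S(x,\Lambda(x);\hat c)$. This is Fletcher's penalty function (Ref. 14), and it is of class $C^1$ near $X$, with

$$\nabla F(x)=\nabla_xL(x,\Lambda(x))+\nabla\Lambda(x)h(x)+\hat c\nabla h(x)h(x).$$

By (9), again with $\Lambda(x_k)$ in place of $\lambda_k$,

$$\nabla F(x_k)'d_k\le-\kappa\|d_k\|^2+C\|h_k\|\|d_k\|-\hat c\|h_k\|^2+C(1+\hat c)\varepsilon\|d_k\|.$$

Fix the constant $\hat c$ so large that the right side is at most $-\kappa\|d_k\|^2+C\varepsilon\|d_k\|$. Let $Y=\{x\in X:\chi(x)\le K_1\varepsilon\}$. For a large constant $K_1$, (29) shows that $x_k\notin Y$ implies

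$$\|d_k\|\ge\varepsilon,\qquad \nabla F(x_k)'d_k\le-2\varepsilon\|d_k\|.$$

By the uniform continuity of $\nabla F$, for all large $k$,

$$x_k\notin Y\quad\Longrightarrow\quad F(x_{k+1})\le F(x_k)-\varepsilon s_k\le F(x_k)-\varepsilon^2\alpha_k.\tag{30}$$

Since $\sum\alpha_k=\infty$, the set $Y$ is visited infinitely often. This is the first assertion.

Now use the additional hypothesis. For $\hat x\in Z$, we have $|F(x)-f(\hat x)|\le C\|x-\hat x\|^2$ on $X$. Hence, the compact set $F(Y)$ is covered by intervals of total length at most $C\varepsilon^2$.

Let $F_-$ and $F_+$ be the lower and upper limits of $F(x_k)$. Each level $\varphi\in(F_-,F_+)$ is crossed upward infinitely often. By (30), all late crossings start in $Y$. Since $s_k\to0$, it follows that $\varphi\in F(Y)$. Therefore, $F_+-F_-\le C\varepsilon^2$.

Finally, let $x_k\notin Y$, with $k$ large, and let $j<k$ be the last index with $x_j\in Y$. By (30),

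$$\|x_k-x_j\|\le s_j+[F(x_{j+1})-F(x_k)]/\varepsilon\le C\varepsilon+o(1).$$

Since $Y$ lies within $C\varepsilon$ of $Z$, the theorem is proved. □

## 5. Superlinear Convergence

We now show that neither algorithm rejects a superlinear step above its noise level. Let $(\hat x,\hat\lambda)$ be a K–T pair with $\hat x\in X$, and let $K$ be the larger of the constants in Theorems 4.1 and 4.2. Iteration $k$ is called *regular* if $d_k\ne0$ and $\bar e_j\ge K\varepsilon/t$ for all $j\le k$. Recall that $t=1$ for Algorithm 3.2.

**Theorem 5.1.** There is a constant $\theta$ such that, in both algorithms, a regular iteration has $\alpha_k=1$ whenever

$$\|x_k-\hat x\|\le\theta,\qquad \|x_k+d_k-\hat x\|\le\theta e_k,\qquad \varepsilon/t\le\theta e_k.\tag{31}$$

**Proof.** By Theorems 4.1(a) and 4.2, the quantities $c,\lambda,e$, and $T_k$ where it occurs, are bounded by constants. Thus $\|d\|\le C\theta$, and, for small $\theta$, the first trial has $\alpha=1$ and $\zeta\le C\theta$. Below, $o(\cdot)$ refers to $\theta\to0$, uniformly in all other quantities.

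By (17), we have $\|p\|\le Ce$, $h_+=u=o(e)$, and $r_+=v=o(e)$. Also,

$$\nabla h(x_+)'\nabla h(x_+)(\lambda_+-\hat\lambda)=r_++O(\varepsilon+\|x_+-\hat x\|).\tag{32}$$

Hence, $\lambda_+-\hat\lambda=o(e)$, and therefore $\ell_+=o(e)$. Since $A_+'d=-h+o(e)$, it follows that

$$(g_++A_+\lambda)'d=\ell_+'d-p'A_+'d=p'h+o(e^2).$$

By (24), both definitions of $\Delta L$ give $\Delta L=(\ell'd+p'h)/2+o(e^2)$. Substitution in (4) yields

$$\Delta S=DS/2+o(e^2).$$

Since $\mu<1/2$, (11) shows that (5) holds for small $\theta$. □

For $\varepsilon=0$, Theorems 4.2 and 5.1 show that Algorithm 3.2 has the convergence properties proved in Ref. 1, although it does not use $f$. For $\varepsilon>0$, we have the following consequence. Put $D_k=\|x_k-\hat x\|+\|\lambda_k-\hat\lambda\|$.

**Corollary 5.1.** Suppose that the second derivatives of $f$ and $h$ are Lipschitz continuous near $\hat x$. Let $k_0$ be a regular iteration of Algorithm 3.2, and suppose that

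$$\|B_k-\nabla_x^2L(\hat x,\hat\lambda)\|\le C_B(D_k+\varepsilon),\qquad k\ge k_0.$$

There are constants $\theta_1,K_2,C$, depending also on $C_B$, with the following property. If $D_{k_0}\le\theta_1$, then

$$\alpha_k=1,\qquad D_{k+1}\le C(D_k^2+\varepsilon),$$

for $k=k_0,k_0+1,\dots$, as long as $D_k>K_2\varepsilon$ and $d_k\neq0$. As $\varepsilon\to0$, the number of these iterations is $O(\log\log(1/\varepsilon))$.

**Proof.** Expanding the optimality conditions of (1) about $\hat x$, we find

$$B(x+d-\hat x)+A(\tilde\lambda-\hat\lambda)=O(D^2+\varepsilon),\qquad A'(x+d-\hat x)=O(D^2+\varepsilon).$$

By Assumption H1, the matrix of this system has a bounded inverse. Hence, $\|x+d-\hat x\|\le C(D^2+\varepsilon)$.

Moreover, $r=M(\lambda-\hat\lambda)+O(\|x-\hat x\|+\varepsilon)$. For small $\theta_1$ and large $K_2$, it follows that $\kappa D\le e\le CD$ whenever $K_2\varepsilon<D\le\theta_1$. Thus, regularity persists and (31) holds.

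The unit trial is shared, so (14) gives $\|r_+\|\le C(D^2+\varepsilon)$. Now, (32) gives the stated recursion. Take $K_2\ge2C$ and $4C\theta_1\le1$. Then either $D_{k+1}\le K_2\varepsilon$ or $2CD_{k+1}\le(2CD_k)^2$, which completes the induction and bounds the number of iterations. □

## 6. Examples

A single problem shows that the thresholds of Theorem 4.1 are sharp. Let

$$x=(\xi_1,\xi_2)',\qquad f(x)=\xi_1^2/2,\qquad h(x)=\xi_2.\tag{33}$$

Take $B_k=I$, $x_1=(\tau,0)'$, and $\lambda_1=\tau$, with $0<\tau\le1/4$. Then $R(x_1,\lambda_1)=\sqrt2\,\tau$. Without errors, Algorithm 3.1 solves this problem in one step.

**Proposition 6.1.** Let $0\le\varepsilon_J\le\varepsilon\le1/2$ and $\kappa_\eta=\eta/(4\eta+1)$. For any choice of the remaining data of Algorithm 3.1, each of the following occurs for suitable errors in the derivatives.

(a) If $\tau\le\kappa_\eta\varepsilon\varepsilon_J/t$, the first line search rejects every trial.

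(b) If $t<1$ and $\tau\le\kappa_\eta\varepsilon/(2t)$, then $\alpha_k<t$ and $R(x_k,\lambda_k)\ge(1-t)^{k-1}\tau$ for all $k$.

(c) If Steps 2 and 4 always use separate evaluations and $\tau\le\kappa_\eta\varepsilon/(2t)$, the first line search rejects every trial.

**Proof.** Let the evaluation at $x_1$ be exact. Then $d=(-\tau,0)'$, $r=\tau$, $DS=-(1+\eta)\tau^2$, and $h$ vanishes at all trial points. Since

$$\Delta S\ge-\alpha\tau^2+\eta\tau(r_+-\tau),$$

a trial is rejected whenever

$$r_+-\tau\ge\alpha\tau/\eta.\tag{34}$$

Call an evaluation *perturbed* if it returns $g=(\xi_1,-\varepsilon)'$ and $A=(0,b)'$, where $b=1+\varepsilon_J$. Such an evaluation at Step 2 gives

$$\Delta\lambda=-\tau+\psi/\hat t,\qquad \psi=b\varepsilon-(b^2-1)\tau\ge\varepsilon/2.$$

If Step 4 uses a separate, exact evaluation, then $\hat t\le t$ gives

$$r_+-\tau=\alpha\Delta\lambda\ge\alpha[\varepsilon/(2t)-\tau].\tag{35}$$

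If the trial is shared, then $\alpha=\hat t\le t$, and

$$r_+-\tau=(b^2-1)\psi-b^2\alpha\tau\ge\alpha(\varepsilon\varepsilon_J/t-4\tau).\tag{36}$$

For (a) and (c), perturb every evaluation made at Step 2, and no other. Then (34) follows from (35) or (36) in every trial.

For (b), perturb only the first evaluation made at Step 2 in each iteration. By (35), all trials before the first reset are rejected. The reset trial uses exact data and has $\alpha<t$. It satisfies $\Delta S=\alpha(1-\alpha/2)DS$, so it is accepted. The initial situation then recurs, with $(1-\alpha)\tau$ in place of $\tau$. □

The term $\varepsilon$ in our bounds is also necessary. At $x_1=(\varepsilon,0)'$, an evaluation may return $g=0$, and both algorithms then stop with residual $\varepsilon$. More generally, the exact evaluations of (33) are admissible for both objectives $f\pm\varepsilon\xi_1$, and no pair has residual less than $\varepsilon$ for both. Hence, no method based on these evaluations can improve the order of the term $\varepsilon$ in (25).

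Finally, (33) shows why formula (3) must be replaced when function values are inexact. Let the derivatives be exact, and take $\lambda_1=0$ and $\tau=\sqrt{2\varepsilon}$. If $f(x_1)$ is underestimated by $\varepsilon$ and all other values are exact, every trial has $\Delta S\ge0$ and is rejected.

Relaxing the test does not remove the square root. Add $2\varepsilon$ to the right side of (5), take $B_k=I/2$, and let all values be exact. The unit trial has $\Delta S=0$ and $DS=-4\varepsilon$, so it is accepted. The iterates then alternate forever between $(\pm\sqrt{2\varepsilon},0)'$. At these points, $S$ agrees with $f+c\|h\|_1$, so the example applies equally to a relaxed Armijo test on that function.

## 7. Conclusions

Under Assumption H1 and with exact function values, the worst-case accuracy of Lucidi's algorithm has order $\varepsilon+\varepsilon\varepsilon_J/t$, as long as this quantity is small. Sharing one evaluation between the difference quotient and the line search is essential, since otherwise the order is $\varepsilon/t$. A small difference step brings no advantage in these bounds, and it can force the stepsizes below $t$.

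The exact augmented Lagrangian also yields a line search whose accuracy is linear in all the errors. This line search requires no estimate of the errors and preserves fast local convergence down to the noise level.

Boundedness of the iterates has been assumed, as in Ref. 1. Once the noise level is reached, our results control the points $x_k$ of Algorithm 3.2, but not its multipliers or its penalty parameter. Its numerical performance has not been tested.
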